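\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\D{{\mathcal D}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\al{\alpha}
\def\bt{\beta}
\def\ga{\gamma}
\def\ka{\kappa}
\def\la{\lambda}
\def\om{\omega}
\def\ze{\zeta}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\gap{\operatorname{Gap}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The complexity of saddle point problems\\ with relative gradient errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex-concave saddle point problems and monotone equations in which every gradient is returned with an adversarial relative error of size at most $\al$. For problems with condition number $\ka$, linear convergence was known when $\al$ is at most of order $\ka^{-1/2}$. We show that it is possible for every $\al<1$ and that the oracle complexity has exact order $\ka^{\pi/(2\arccos\al)}\ln(1/\e)$. The upper bound is attained by an explicit deterministic method, and the lower bound holds for all randomized methods. We also find the optimal rate without strong monotonicity. If monotonicity is assumed only with respect to the solution, then the level $\ka^{-1/2}$ cannot be improved.
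\end{abstract}

\section{Introduction. Known and new results}

{\bf 1.1. The problem setting.} Let $H$ be a real Hilbert space with norm $|\cdot|$. We want to solve the equation $F(x)=0$, where $F:H\to H$ satisfies, for all $x,x'$,
\begin{equation}\label{mon}
|F(x)-F(x')|\le L|x-x'|,\qquad \<F(x)-F(x'),x-x'\>\ge\mu|x-x'|^2
\end{equation}
with some $\mu\ge0$. Throughout, a solution $x^*$ is assumed to exist. For $\mu>0$ we write $\ka:=L/\mu$. The main example is the problem $\min_y\max_z f(y,z)$ with a smooth convex-concave $f$. Here $x=(y,z)$ and $F=(\nabla_yf,-\nabla_zf)$. This is the basic model of adversarial and robust learning and of learning in zero-sum games.

A method starts at a given point $x_0$ and has access to $F$ only through an {\it $\al$-oracle}, $0<\al<1$. To a query $x$ the oracle returns any vector $\tilde g$ such that
\begin{equation}\label{oracle}
|\tilde g-F(x)|\le\al|F(x)|.
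\end{equation}
The errors may be biased and may depend on the past. This model, which can be found in Polyak's book \cite{Pol}, covers low precision arithmetic, greedy selection of a direction, and compression of a gradient to its largest coordinates.

For $\mu>0$ let $N(\al,\ka,\e)$ be the least number of oracle calls with which some method, possibly randomized, finds a point $\hat x$ satisfying
$$
|\hat x-x^*|\le\e|x_0-x^*|
$$
with probability greater than $1/2$, for every $H$, every $F$ as in (\ref{mon}) and every $\al$-oracle. Thus we are interested in bounds that do not involve the dimension. For $\mu=0$ and $|x_0-x^*|\le R$ we measure the error by
$$
\gap(\hat x):=\sup_{|u-x_0|\le2R}\<F(u),\hat x-u\>.
$$
In a saddle point problem one may use instead the duality gap, which is the supremum of $f(\hat y,z)-f(y,\hat z)$ over $(y,z)$ in the same ball. Our bounds hold for both.

{\bf 1.2. Known results.} For an exact oracle the complexity has order $\ka\ln(1/\e)$, and the best gap after $N$ calls has order $LR^2/N$. Both are attained by the extragradient method \cite{Kor}, \cite{Ts}, \cite{Nem}. For the lower bounds see \cite{NY}, \cite{OX}, \cite{ZHZ}.

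Relative errors have been studied mostly in minimization (see \cite{Pol}, \cite{LRP}, \cite{Ga}, \cite{KG}, \cite{V}). There gradient descent tolerates every $\al<1$, and the question is how much acceleration survives. Vasin and Gasnikov \cite{VG} recently used potential theory to prove a lower bound for minimization with the exponent $\pi/(2\pi-2\arcsin\al)$ in place of $1/2$.

In a saddle point problem even convergence is in question. The vector $F(x)$ may be almost orthogonal to $x-x^*$, and then a small error turns it away from the solution. Vasin et al.\ \cite{V} asked how robust first-order methods can be and what the trade-off between the error and the complexity is. For saddle point problems they obtained the following result.

\begin{Theorem}[\cite{V}]\label{TV} Let $\mu>0$. Simultaneous gradient descent-ascent with a suitable constant step converges linearly if $\al<1/\ka$, and no constant step guarantees this if $\al\ge1/\ka$. There is a constant $c>0$ such that for $\al\le c\ka^{-1/2}$ the extragradient method needs $O(\ka\ln(1/\e))$ calls. For the last statement the second condition in (\ref{mon}) may be weakened to
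\begin{equation}\label{quasi}
\<F(x),x-x^*\>\ge\mu|x-x^*|^2,\qquad x\in H.
\end{equation}
\end{Theorem}

The computations in \cite{V} indicate that the extragradient method does fail above a level of order $\ka^{-1/2}$. We know of no earlier result which shows that $N(\al,\ka,\e)$ is finite for a fixed $\al>0$ and all $\ka$. Relative noise with zero mean (see \cite{HA}) and compression with error feedback (see \cite{Be}) are different settings. In the first the errors average out, and in the second they are known and are corrected later.

{\bf 1.3. New results.} Everywhere below
\begin{equation}\label{p}
p:=\frac2\pi\arccos\al\in(0,1),\qquad \bt:=(1-\al^2)^{1/2},
\end{equation}
and $c_1$, $C_1$ are positive absolute constants.

\begin{Theorem}\label{T1} For $0<\al<1$, $\ka\ge2/\bt$ and $0<\e\le1/10$ we have
$$
c_1\left(\frac{\bt\ka}{2}\right)^{1/p}\ln\frac1\e\ \le\ N(\al,\ka,\e)\ \le\ \left(\frac{C_1\ka}{(1-\al)^5}\right)^{1/p}\ln\frac1\e .
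$$
\end{Theorem}

\begin{Theorem}\label{T2} Let $0<\al<1$, $\mu=0$ and $N\ge1$. There is a method with $N$ calls which guarantees
$$
\gap(\hat x)\le C_1(1-\al)^{-5}LR^2N^{-p}.
$$
For every method with $N$ calls there is an instance on which $\gap(\hat x)\ge c_1\bt LR^2N^{-p}$ with probability at least $1/2$.
\end{Theorem}

In both theorems the upper bound is attained by a deterministic method for all nonlinear $F$, and the lower bound holds already for quadratic saddle point problems. In particular, for $\al\le\al_0<1$,
$$
N(\al,\ka,\e)\asymp\ka^{\pi/(2\arccos\al)}\ln(1/\e)
$$
with constants that depend only on $\al_0$. The errors $\al=1/2$, $1/\sqrt2$, $\sqrt3/2$ give the orders $\ka^{3/2}$, $\ka^2$, $\ka^3$. Since $1/p-1\asymp\al$ for $\al\le1/2$, the complexity of the exact oracle is preserved if and only if $\al=O(1/\ln\ka)$.

The use of full monotonicity is essential. Theorem \ref{Tq} shows that under (\ref{quasi}) alone no method in Hilbert space improves on the order $\ka^{-1/2}$ in Theorem \ref{TV}. We have not optimized the constants, and we do not determine their sharp dependence on $1-\al$.

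The upper bounds are proved in Section 2. The method combines the extrapolation step of Popov \cite{Pop} with fractional summation of order $p$. Fractional integration as a way to keep a constant phase margin goes back to Bode \cite{Bo}. In the analysis we use multipliers of the Zames--Falb type \cite{ZF}, \cite{WB} and the homotopy argument of Megretski and Rantzer \cite{MR}. Such tools were applied to first-order methods in \cite{LRP}, \cite{Ga}, \cite{ZB}. The new ingredient is a pair, consisting of a method and a multiplier, that loses nothing in the exponent. The lower bounds are proved in Section 3.

\section{Upper bounds for monotone operators}

{\bf 2.1. The algorithm.} Denote by $[a]_n:=a(a+1)\cdots(a+n-1)/n!$ the coefficient of $\xi^n$ in $(1-\xi)^{-a}$. Set
$$
s:=\frac p2,\qquad t:=\frac{1-\al}{32},\qquad c:=\frac{t}{\sqrt\al},\qquad \eta:=\frac{t^4}{16},
$$
$$
k_0:=1+2t,\qquad k_n:=[p]_n+t[p^2]_n\quad(n\ge1),\qquad w_n:=[1+s]_n+c\quad(n\ge0).
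$$

{\bf Fractional Optimistic Method (FOM).} Start from $x_0$ and repeat the following steps for $n=1,2,\dots$.

(1) Query $x_{n-1}$, receive $\tilde g_{n-1}$, and put $v_{n-1}:=\tilde g_{n-1}/(1-\al^2)$.

(2) Put
$$
x_n:=x_0-\frac{\eta}{Lw_n}\Big(\sum_{j=0}^{n-1}k_{n-j}w_jv_j+k_0w_{n-1}v_{n-1}\Big).
$$

(3) If the method is stopped after $N$ calls, return $\bar x_N:=\sum_{j<N}\la_jx_j$, where the $\la_j$ are proportional to $(N-j)w_j$ and sum to one.

\begin{Theorem}\label{Tup} Let $F$ satisfy (\ref{mon}) with $\mu=0$. For any $\al$-oracle, any $N\ge1$ and any $u\in H$ the FOM gives
\begin{equation}\label{up}
\sum_{n<N}\la_n\<F(x_n),x_n-u\>\le\frac{4800L}{t^5N^p}\left(|x_0-x^*|^2+|u-x^*|^2\right).
\end{equation}
\end{Theorem}

The choice of $p$ has a simple explanation. Fractional summation of order $p$ shifts the phase of an oscillation by less than $\pi p/2$. The oracle turns a vector by at most $\arcsin\al$. These two angles add up to $\pi/2$.

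The proof occupies Subsections 2.2 and 2.3, where we assume without loss of generality that $L=1$. For $v=\tilde g/(1-\al^2)$ we have the identity
$$
(1-\al^2)\left(|g-v|^2-\al^2|v|^2\right)=|\tilde g-g|^2-\al^2|g|^2 .
$$
Hence (\ref{oracle}) is equivalent to
\begin{equation}\label{orv}
|F(x)-v|\le\al|v|,
\end{equation}
and it implies $|v|\le|F(x)|/(1-\al)$. From $\al=\sin(\pi(1-p)/2)$ we get
\begin{equation}\label{pal}
2\al/\pi\le1-p\le\al .
\end{equation}

{\bf 2.2. A multiplier.} We identify a sequence $A\in\ell_2(\Z,H)$ with the function $\sum A_n\xi^n$ on the unit circle, which takes values in the complexification of $H$. Integrals are taken over the circle with respect to normalized arc length. We write $(A,B):=\sum\<A_n,B_n\>$ and $\|A\|^2:=(A,A)=\int|A|^2$. A bounded scalar function with real Fourier coefficients acts on sequences by multiplication. The subspace of sequences that vanish for $n<0$ is denoted by $\ell_2^+$.

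Fix $N$ and put
$$
\ga:=\frac1{2N},\qquad\rho:=1-\ga,\qquad\ze:=1-\rho\xi,\qquad r:=|\ze|,\qquad\delta:=p(1-p).
$$
On the circle $\re\ze\ge\ga$ and $\ga\le r\le2$. With the principal branches of the powers, define
$$
\psi(\ze):=\frac1{\ze^{-s}+c},\qquad M:=|\psi(\ze)|^2,\qquad K:=\ze^{-p}+t\ze^{-p^2}+t=\sum_{n\ge0}k_n\rho^n\xi^n .
$$
The sequence $\om_n:=\rho^nw_n$, $n\ge0$, corresponds to the function
\begin{equation}\label{om}
\om=\ze^{-1-s}+c\ze^{-1}=\frac1{\ze\psi(\ze)} .
\end{equation}
Let $b:=\psi(1-\rho^2)$. Since $\ga\le1-\rho^2\le2\ga$, we have $\psi(\ga)\le b\le2\psi(\ga)$.

\begin{Lemma}\label{L1} Let $x_0,x_1,\dots$ be any points such that the sequence $X_n:=\om_n(x_n-x^*)$ is in $\ell_2^+$. Put $G_n:=\om_nF(x_n)$. Then
$$
(G,MX)\ge b\sum_{n\ge0}\rho^{2n}w_n\<F(x_n),x_n-x^*\>\ge0,\qquad\|\ze G\|\le\|\ze X\|.
$$
\end{Lemma}
\begin{proof} Let $\Lambda=\sum_{j\in\Z}\Lambda_j\xi^j$ have absolutely summable real coefficients. Suppose that
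\begin{equation}\label{adm}
\Lambda_j=\Lambda_{-j}\le0\quad(j\ne0),\qquad(\Lambda\om)_n\ge0\quad(n\ge0).
\end{equation}
For sequences $A_n=\om_na_n$ and $A'_n=\om_na'_n$ in $\ell_2^+$, expanding the inner products gives
\begin{align}
(A,\Lambda A')={}&\sum_{n\ge0}\om_n(\Lambda\om)_n\<a_n,a'_n\>\notag\\
&+\sum_{n>j\ge0}|\Lambda_{n-j}|\,\om_n\om_j\<a_n-a_j,a'_n-a'_j\>.\label{dir}
\end{align}
All series converge absolutely, because $\sum_{j\ne n}|\Lambda_{n-j}|\om_j\le\Lambda_0\om_n$ by (\ref{adm}).

We check (\ref{adm}) for $\Lambda=M$. For $a>0$, $0<s<1$ and $\re\ze>0$ there is the classical formula (see \cite{Ka})
$$
\frac1{a+\ze^s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{y^s}{a^2+2ay^s\cos\pi s+y^{2s}}\,\frac{dy}{y+\ze}.
$$
With $a=1/c$ we have $\psi(\ze)=a-a^2/(a+\ze^s)$. The Taylor coefficients of $1/(y+1-\rho\xi)$ are positive and decreasing. Therefore
$$
\psi(\ze)=e_0-\sum_{j\ge1}e_j\xi^j,\qquad e_1\ge e_2\ge\dots\ge0,\qquad e_0-\sum_{j\ge1}e_j=\psi(\ga)>0 .
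$$
For $j\ge1$ this gives
$$
M_j=M_{-j}=-e_0e_j+\sum_{i\ge1}e_ie_{i+j}\le-e_j\psi(\ga)\le0 .
$$
By (\ref{om}), $M\om=\overline{\psi(\ze)}/\ze$. So for $n\ge0$
\begin{equation}\label{Mom}
(M\om)_n=\rho^n\Big(e_0-\sum_{j\ge1}e_j\rho^j\Big)=b\rho^n .
\end{equation}
The first claim now follows from (\ref{dir}) and the monotonicity of $F$.

The function $\Lambda=|\ze|^2=1+\rho^2-\rho(\xi+\bar\xi)$ also satisfies (\ref{adm}). Indeed, $|\ze|^2\om=(1-\rho\bar\xi)(\ze^{-s}+c)$, and the coefficients of $\ze^{-s}+c$ are positive and decreasing. Apply (\ref{dir}) with $A=A'=G$ and with $A=A'=X$. The Lipschitz condition compares the two expressions term by term, which proves the second claim.
\end{proof}

The oracle errors will be absorbed by the function
$$
m:=\re W-\frac\al2\left(1+|W|^2\right),\qquad W:=MK .
$$

\begin{Lemma}\label{L2} On the unit circle
\begin{equation}\label{m}
m\ge4t^2\al r^\delta+16t\,\psi(\ga)^2\ga^{2-p}r^{-2},
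\end{equation}
\begin{equation}\label{MK}
M\le2\al t^{-2}r^{\delta/2},\qquad|\ze(K-k_0\ze)|\le7r^{\delta/2}.
\end{equation}
\end{Lemma}
\begin{proof} Put $q:=cr^s$ and $Q:=|1+c\ze^s|^2$. Then
$$
\al q^2=t^2r^p,\qquad1+q^2\le Q\le(1+q)^2,\qquad M=r^p/Q .
$$
We estimate the two terms in the identity
$$
m=M(\re K-\al|K|)-\frac\al2(1-|W|)^2 .
$$
By concavity, $\cos(\pi py/2)-\al\ge(1-\al)(1-y)=32t(1-y)$ for $y\in[0,1]$. We use this twice. For $y=2|\arg\ze|/\pi$ we have $1-y\ge\frac12\cos\arg\ze\ge\ga/(2r)$. For $y=p$ we have $1-y\ge\al/2$ by (\ref{pal}). Bounding $|K|$ by the sum of the moduli of its three terms, we obtain
\begin{equation}\label{m1}
M(\re K-\al|K|)\ge\frac{16t}{Q}\left(\frac\ga r+t\al r^\delta+tr^p\right).
\end{equation}
Next, $|W|=|1+t\ze^\delta+t\ze^p|/Q$ and $0\le1-1/Q\le2(1-Q^{-1/2})\le2qQ^{-1/2}$. Thus
$$
\big|1-|W|\big|\le Q^{-1/2}\left(t(r^\delta+r^p)+2q\right).
$$
Since $(r^\delta+r^p)^2\le4(r^\delta+r^p)$, it follows that
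\begin{equation}\label{m2}
\frac\al2(1-|W|)^2\le\frac{4\al t^2(r^\delta+r^p)+4\al q^2}{Q}\le\frac{8t^2(\al r^\delta+r^p)}{Q}.
\end{equation}
Subtracting (\ref{m2}) from (\ref{m1}) gives
$$
m\ge\frac{8t^2(\al r^\delta+r^p)}{Q}+\frac{16t\ga}{rQ}.
$$
In the first term use $Q\le2(\al+t^2r^p)/\al$ and $\al r^\delta+r^p\ge r^\delta(\al+t^2r^p)$. In the second use $1/Q=Mr^{-p}\ge\psi(\ga)^2r^{-p}$ and $r^{1-p}\ge\ga^{1-p}$. This proves (\ref{m}).

By (\ref{pal}), $c^{1-p}\le\al^{-\al/2}\le2$. Hence
$$
M\le c^{-2}\frac{q^2}{1+q^2}\le c^{-2}q^{1-p}\le2\al t^{-2}r^{\delta/2}.
$$
Finally, $|\ze(K-k_0\ze)|\le r^{1-p}+tr^{1-p^2}+tr+k_0r^2$. All the exponents here are at least $\delta/2$, and $r\le2$. So the sum is at most $(2+4t+4k_0)r^{\delta/2}\le7r^{\delta/2}$.
\end{proof}

{\bf 2.3. An energy inequality.} We now combine the two lemmas.

\begin{Lemma}\label{L3} Let $X,G$ be as in Lemma \ref{L1}. Let $V\in\ell_2^+$ satisfy $|G_n-V_n|\le\al|V_n|$ for all $n$, and put
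\begin{equation}\label{loop}
S:=X+\eta(K-k_0\ze)V .
\end{equation}
Let $Y\in\ell_2^+$ and $Z\in\ell_2(\Z,H)$ be such that $Z_n=(MS)_n+Y_n$ for $n\ge0$. Then
$$
(G,MX+Y)+\frac\eta4\int m|V|^2\le\frac2\eta\int\frac{|Z|^2}{m}+\frac\al{t^2}\|\ze S\|^2 .
$$
\end{Lemma}
\begin{proof} As $G$ vanishes for $n<0$,
\begin{equation}\label{split}
(G,MX+Y)=(G,Z-\eta WV)+\eta k_0(G,M\ze V).
\end{equation}
We have $\|G-V\|\le\al\|V\|$. Therefore the first term in (\ref{split}) does not exceed
\begin{align*}
&(V,Z-\eta WV)+\frac\al2\left(\eta\|V\|^2+\eta^{-1}\|Z-\eta WV\|^2\right)\\
&\qquad=-\eta\int m|V|^2+((1-\al W)V,Z)+\frac\al{2\eta}\|Z\|^2 .
\end{align*}
The identity $|1-\al W|^2=1-\al^2-2\al m$ and the positivity of $m$ show that $|1-\al W|\le1$ and $2\al m\le1$. Using $|V||Z|\le\eta m|V|^2/4+|Z|^2/(\eta m)$, we arrive at
\begin{equation}\label{first}
(G,Z-\eta WV)\le-\frac{3\eta}4\int m|V|^2+\frac2\eta\int\frac{|Z|^2}m .
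\end{equation}
Put $J:=\|r^{\delta/2}V\|$. Lemma \ref{L1}, (\ref{loop}) and (\ref{MK}) give
$$
\|\ze G\|\le\|\ze S\|+7\eta J,\qquad\|MV\|\le2\al t^{-2}J .
$$
Since $k_0\le17/16$ and $16\eta=t^4$, the second term in (\ref{split}) is at most
\begin{align*}
\eta k_0\|\ze G\|\,\|MV\|&\le3\eta\al t^{-2}\|\ze S\|J+\eta\al t^2J^2\\
&\le2\eta\al t^2J^2+\al t^{-2}\|\ze S\|^2 .
\end{align*}
By (\ref{m}), $2\eta\al t^2J^2\le\frac\eta2\int m|V|^2$. Adding (\ref{first}) finishes the proof.
\end{proof}

Take a run of the FOM and continue it indefinitely, with exact answers after the first $N$ calls. Write $g_n:=F(x_n)$ and
$$
X_n:=\om_n(x_n-x^*),\qquad G_n:=\om_ng_n,\qquad V_n:=\om_nv_n .
$$
Step (2) of the FOM says exactly that (\ref{loop}) holds coefficientwise with $S=\om\,(x_0-x^*)$. By (\ref{orv}), $|G_n-V_n|\le\al|V_n|$. Before applying Lemma \ref{L3} we must check square summability.

\begin{Lemma}\label{L4} These sequences $X$, $G$, $V$ belong to $\ell_2^+$.
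\end{Lemma}
\begin{proof} Define linear maps of $H$ by
$$
R_ng:=\frac1{1-\al^2}\left(g+\frac{\<g_n,g\>}{|g_n|^2}(\tilde g_n-g_n)\right),
$$
where the second summand is omitted if $g_n=0$. Then $R_ng_n=v_n$. By the equivalence of (\ref{oracle}) and (\ref{orv}), $|g-R_ng|\le\al|R_ng|$ for all $g$. For a sequence $A=(A_n)_{n\ge0}$ put
$$
(\Delta A)_n:=\om_nR_nF(x^*+A_n/\om_n),\qquad TA:=\eta(K-k_0\ze)\Delta A .
$$
We have $|(\Delta A)_n|\le|A_n|/(1-\al)$, so $\|TA\|\le B_1\|A\|$ for some constant $B_1$. The function $K-k_0\ze$ vanishes at $\xi=0$, so $(TA)_n$ depends only on $A_0,\dots,A_{n-1}$. Consequently, for $\tau\in[0,1]$ and any sequence $S'$ the equation
\begin{equation}\label{hom}
A+\tau TA=S'
\end{equation}
has a unique solution, and $A_n$ depends only on $S'_0,\dots,S'_n$.

Suppose that this solution lies in $\ell_2^+$. Apply Lemma \ref{L3} to the operator $\tau F$, with $A$, $\tau\Delta A$, $0$, $MS'$ in the roles of $X$, $V$, $Y$, $Z$. The first term on the left is nonnegative by Lemma \ref{L1}, and $m$ is bounded away from zero. This bounds $\|\tau\Delta A\|$ by a multiple of $\|S'\|$. Hence $\|A\|\le B_2\|S'\|$, where $B_2$ depends neither on $\tau$ nor on $S'$.

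Call $\tau$ good if the solution of (\ref{hom}) lies in $\ell_2^+$ for every $S'\in\ell_2^+$. Zero is good. Let $\tau_0$ be good, let $|\tau-\tau_0|\le(2B_1B_2)^{-1}$, and rewrite (\ref{hom}) as $A+\tau_0TA=S'-(\tau-\tau_0)TA$. Denote by $A^{(n)}$ the sequence $A$ cut off after the index $n$. Replacing $A$ by $A^{(n)}$ on the right does not change the solution up to this index. Therefore
$$
\|A^{(n)}\|\le B_2\|S'\|+\tfrac12\|A^{(n)}\|
$$
for all $n$, and $\tau$ is good. After finitely many steps we find that $1$ is good. Thus $X\in\ell_2^+$, and the same follows for $G$ and $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tup}] Let $D^2:=|x_0-x^*|^2+|u-x^*|^2$. For $n\in\Z$ put
$$
h_n:=\rho^{-|n|}\left(1-\frac{|n|}N\right)_+,\qquad Z_n:=b\rho^{|n|}(x_0-x^*)+\frac b4h_n(x^*-u).
$$
Take $Y_n:=\frac b4h_n(x^*-u)$ for $n\ge0$. By (\ref{Mom}), $Z_n=(MS)_n+Y_n$ for $n\ge0$. Note that $\rho^n\ge1/2$ for $n\le N$ and that all the numbers $\<g_n,x_n-x^*\>$ are nonnegative. Lemmas \ref{L1}, \ref{L3} and \ref{L4} therefore give
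\begin{equation}\label{main}
\frac b4\sum_{n<N}\left(1-\frac nN\right)w_n\<g_n,x_n-u\>\le\frac2\eta\int\frac{|Z|^2}m+\frac{\al}{t^2}\|\ze\om\|^2D^2 .
\end{equation}

We estimate the right side. The product of $\ze$ and the sequence $\rho^{|n|}$ has squared norm $1-\rho^2\le1/N$. The numbers $h_n-\rho h_{n-1}$ are at most $4/N$ in absolute value, and at most $2N$ of them are nonzero. Hence
$$
\|\ze Z\|^2\le3b^2D^2/N\le12\psi(\ga)^2D^2/N,
$$
and by (\ref{m})
$$
\frac2\eta\int\frac{|Z|^2}m\le\frac{32}{t^4}\cdot\frac{12D^2(2N)^{2-p}}{16tN}\le96t^{-5}N^{1-p}D^2 .
$$
Further, $[s]_n=\prod_{j\le n}(1-(1-s)/j)\le(n+1)^{s-1}$. Using (\ref{om}) and (\ref{pal}), we get
$$
\al\|\ze\om\|^2\le\al(1+c)^2+\al\sum_{n\ge1}(n+1)^{p-2}\le(1+t)^2+\frac\al{1-p}\le3 .
$$
So the right side of (\ref{main}) is at most $100t^{-5}N^{1-p}D^2$.

It remains to bound the sum of the weights on the left. We have $[1+s]_n=\prod_{j\le n}(1+s/j)\ge(n+1)^s$. Thus for $n<N$
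$$
w_n\ge\frac{n+1}N(N^s+c)\ge\frac{n+1}{2N\psi(\ga)} .
$$
Since $\sum_{n<N}(N-n)(n+1)\ge N^3/6$, we obtain $\frac b4\sum_{n<N}(1-n/N)w_n\ge N/48$. Dividing (\ref{main}) by this sum gives (\ref{up}).
\end{proof}

{\bf 2.4. Consequences.} By monotonicity, the left side of (\ref{up}) is at least $\<F(u),\bar x_N-u\>$. In a saddle point problem with $u=(y,z)$ it is also at least $f(\bar y_N,z)-f(y,\bar z_N)$, by convexity and concavity. If $|u-x_0|\le2R$, then $|u-x^*|\le3R$. This proves the upper bound in Theorem \ref{T2}.

Let $\mu>0$ and take $u=x^*$. The left side of (\ref{up}) is then at least $\mu|\bar x_N-x^*|^2$. So $N=\lceil(19200\,t^{-5}\ka)^{1/p}\rceil$ calls halve the distance to $x^*$. Run the FOM $\lceil\log_2(1/\e)\rceil$ times, each time from the previous output. This proves the upper bound in Theorem \ref{T1}.

The same bounds apply to greedy methods. For a set $\D\subset H$ of unit vectors let
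$$
\bt(\D):=\inf_{|g|=1}\sup_{\varphi\in\D}|\<g,\varphi\>| .
$$
Temlyakov \cite{Te} used this characteristic to bound the rate of greedy descent in convex minimization. It turns a greedy step into a bound on an angle, and this is all that the FOM needs.

\begin{Corollary} Let $\theta\in(0,1]$ and $0<\theta\bt(\D)<1$. Suppose that a query $x$ reveals only one element $\varphi\in\D$ such that
$$
|\<F(x),\varphi\>|\ge\theta\sup_{\varphi'\in\D}|\<F(x),\varphi'\>|,
$$
together with the number $\<F(x),\varphi\>$. Then the upper bounds of Theorems \ref{T1} and \ref{T2} hold with $\al^2=1-\theta^2\bt(\D)^2$, that is, with $p=\frac2\pi\arcsin(\theta\bt(\D))$. After $N$ calls the output differs from $x_0$ by a combination of at most $N$ elements of $\D$.
\end{Corollary}
\begin{proof} The vector $\tilde g:=\<F(x),\varphi\>\varphi$ satisfies $|\tilde g-F(x)|^2=|F(x)|^2-\<F(x),\varphi\>^2\le\al^2|F(x)|^2$. The FOM moves only in the span of the answers.
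\end{proof}

Similarly, keeping the $k$ largest of $d$ coordinates, $k<d$, is an $\al$-oracle with $\al^2=1-k/d$. For instance, if the smaller half of every gradient is discarded and never compensated, then $O(\ka^2\ln(1/\e))$ calls suffice.

\section{Lower bounds for arbitrary methods}

{\bf 3.1. A polynomial inequality.} For linear problems the complexity is governed by polynomial approximation on the spectrum. This approach is used for games in \cite{Az} and for minimization with relative errors in \cite{VG}. In our case the errors spread the real spectrum of a coupling matrix over the double sector
$$
E_\al:=\{\la\in\C:\ |\la|\le1,\ |\im\la|\le\al|\la|\}.
$$

\begin{Lemma}\label{L5} Let $0<\nu\le1$ and $n\ge1$. There are finitely many points $\la_j\in E_\al$ and numbers $h_j\ge0$ with $\sum_j(\nu^2+|\la_j|^2)h_j^2=1$ such that every polynomial $P$ of degree at most $n$ with $P(i\nu)=\nu$ satisfies
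$$
\Big(\sum_j|P(\la_j)|^2h_j^2\Big)^{1/2}\ge\frac12\exp(-2n\nu^{1/p}).
$$
\end{Lemma}
\begin{proof} On the complex polynomials of degree at most $n$ consider the norm
$$
\|P\|_*:=\max_{\la\in E_\al}|P(\la)|(\nu^2+|\la|^2)^{-1/2}.
$$
Let $\|P\|_*\le1$. Consider $\phi(\la):=P(i\la)/(\la+\nu)$ in the sector $|\la|\le1$, $|\arg\la|\le\pi p/2$. In this sector $|\la+\nu|^2\ge|\la|^2+\nu^2$. On its two straight sides $i\la\in E_\al$, so $|\phi|\le1$ there. Since $[-1,1]\subset E_\al$, Bernstein's bound for a polynomial outside an interval gives $|P|\le(1+\sqrt2)^n(1+\nu^2)^{1/2}$ in the unit disc. So $|\phi|\le e^n$ on the arc.

The function $\frac4\pi\re\arctan(\la^{1/p})$ is bounded and harmonic in the sector. Away from the corners it equals $0$ on the sides and $1$ on the arc. By the maximum principle,
$$
\ln|\phi(\nu)|\le\frac{4n}\pi\arctan(\nu^{1/p})\le2n\nu^{1/p}.
$$
Thus the functional $P\mapsto P(i\nu)$ has norm at most $A:=2\nu\exp(2n\nu^{1/p})$.

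The dual unit ball is the convex hull of the compact set of functionals $P\mapsto aP(\la)(\nu^2+|\la|^2)^{-1/2}$, where $|a|=1$ and $\la\in E_\al$. Hence there are points $\la_j\in E_\al$ and a finite probability vector $(\pi_j)$ such that for all $P$
$$
|P(i\nu)|\le A\sum_j\pi_j|P(\la_j)|(\nu^2+|\la_j|^2)^{-1/2}.
$$
Put $h_j^2:=\pi_j/(\nu^2+|\la_j|^2)$ and apply the Cauchy--Schwarz inequality.
\end{proof}

{\bf 3.2. Quadratic saddle point problems.} We pass from polynomials to arbitrary methods by the rotation argument of \cite{NY}, in the randomized form used in \cite{CD}.

\begin{Theorem}\label{Tlow} Let $0<\al<1$, $\ka=L/\mu\ge2/\bt$, $R>0$ and $N\ge1$. In every sufficiently large dimension, for every randomized method with $N$ calls there are a quadratic saddle point problem satisfying (\ref{mon}) with $|x_0-x^*|=R$, and an $\al$-oracle, such that with probability at least $1/2$
$$
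|\hat x-x^*|\ge\frac R5\exp\left(-2(N+1)\Big(\frac2{\bt\ka}\Big)^{1/p}\right).
$$
The answer of the oracle is a fixed function of the query.
\end{Theorem}
\begin{proof} After a shift and rescaling we may assume that $x_0=0$, $R=1$, $L=2/\bt$ and $\mu=\nu:=2/(\bt\ka)\le1$. Put
$$
\sigma:=\tfrac25\exp(-2(N+1)\nu^{1/p}).
$$
Apply Lemma \ref{L5} with $n=N+1$ and with a number $\al'<\al$ in place of $\al$. We take $\al'$ so close to $\al$ that the lower bound in the lemma is at least $\sigma$.

Put $b_j:=|\la_j|^2/\re\la_j$, with $b_j:=0$ if $\la_j=0$. These numbers are real, and
$$
|b_j|\le1/\bt,\qquad|\la_j-b_j|^2=b_j^2-|\la_j|^2\le\al'^2b_j^2 .
$$
Regard the complex coordinate space indexed by $j$ as a real space $\R^d$. Let $B$ and $C$ be the operators of coordinatewise multiplication by $(b_j)$ and $(\la_j)$. Then $B$ is symmetric, $\|B\|\le1/\bt$, $\|C\|\le1$, and $|(C-B)y|\le\al'|By|$ for all $y$.

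Let $h:=(h_j)$ and $g:=(\nu^2+C^2)h$, and let ${\mathcal K}$ be the real span of $g,Cg,\dots,C^{N-1}g$. The difference between $\nu h$ and a vector of ${\mathcal K}$ has the form $P(C)h$, where $\deg P\le N+1$ and $P(i\nu)=\nu$. Therefore
\begin{equation}\label{dist}
\operatorname{dist}(\nu h,{\mathcal K})\ge\sigma .
\end{equation}
The vectors $g,\dots,C^{N-1}g$ are independent. Otherwise ${\mathcal K}$ would be invariant under the invertible operator $\nu^2+C^2$ and would contain $h$. Orthonormalize them in this order and complete the result to an orthonormal basis $q_1,\dots,q_d$. Let $\Pi_j$ be the orthogonal projection onto the span of $q_1,\dots,q_j$, with $\Pi_0:=0$.

For an isometric embedding $U:\R^d\to\R^{d'}$ put $u_j:=Uq_j$, $y^*:=\nu Uh$, $z^*:=UCh$, and
$$
f(y,z):=\frac\nu2|y-y^*|^2+\<y-y^*,UBU^T(z-z^*)\>-\frac\nu2|z-z^*|^2 .
$$
The operator $F$ of this problem satisfies (\ref{mon}), and $x^*=(y^*,z^*)$ has norm one. Since $B$ is symmetric,
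\begin{equation}\label{Fn}
|F(x)|^2=\nu^2|x-x^*|^2+|BU^T(y-y^*)|^2+|BU^T(z-z^*)|^2 .
\end{equation}
For $0\le j\le d$ define
$$
A_j(x):=\left(\nu y+UC\Pi_jU^Tz-Ug,\ \ \nu z-UC\Pi_jU^Ty\right).
$$
The map $A_d$ is obtained from the formula for $F$ by replacing $B$ with $C$. So (\ref{Fn}) gives $|A_d(x)-F(x)|\le\al'|F(x)|$.

Let $\tau>0$. Call an index $j$ {\it active} at $x$ if $\<u_j,y\>^2+\<u_j,z\>^2>\tau^2|x|^2$. Let $j(x)$ be the largest active index, or $0$ if there is none. The oracle returns $A_{j(x)}(x)$ if $j(x)\le N$, and $F(x)$ otherwise.

We check that this is an $\al$-oracle. Let $j(x)\le N$. Comparing the components of $y$ and $y^*$ along $u_{N+1},\dots,u_d$ and using (\ref{dist}), we find
$$
|x-x^*|\ge\sigma-\tau\sqrt d\,|x|\ge\sigma-\tau\sqrt d\,(1+|x-x^*|).
$$
Hence, for small $\tau$,
\begin{equation}\label{far}
j(x)\le N\quad\Longrightarrow\quad|x-x^*|\ge\sigma/2 .
\end{equation}
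For such $x$ we have $|x|\le(1+2/\sigma)|x-x^*|$, and by (\ref{Fn})
$$
|A_{j(x)}(x)-A_d(x)|\le\tau\sqrt d\,|x|\le\tau\sqrt d\,(1+2/\sigma)\nu^{-1}|F(x)| .
$$
For small $\tau$ this is at most $(\al-\al')|F(x)|$, as required. The choice of $\tau$ does not depend on $d'$ or $U$.

Now choose $U$ uniformly at random. Consider an auxiliary run of the method with queries $x^1,\dots,x^N$ and output $x^{N+1}$. In this run $x^k$ is answered by $A_j(x^k)$, where $j$ is the largest active index less than $k$, or $0$ if there is none. This answer is determined by $x^k$ and $u_1,\dots,u_k$. So $x^k$ is determined by $u_1,\dots,u_{k-1}$ and the random choices of the method.

Given these data, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d'-d$. By Markov's inequality such an index is active at $x^k$ with probability at most $\tau^{-2}(d'-d)^{-1}$. Thus for large $d'$, with probability at least $1/2$, we have $j(x^k)<k$ for all $k\le N+1$. On this event the auxiliary run coincides with the true run, and (\ref{far}) applies to the output. Averaging over $U$ yields a fixed $U$ for which the probability is at least $1/2$.
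\end{proof}

Suppose that a method reaches the accuracy $\e\le1/10$ with $N$ calls. Clearly $N\ge1$, and Theorem \ref{Tlow} gives
$$
4N\ge2(N+1)\ge(\bt\ka/2)^{1/p}\ln\frac1{5\e}.
$$
This is the lower bound in Theorem \ref{T1}.

For Theorem \ref{T2} apply Theorem \ref{Tlow} with $\mu:=\frac12\bt L(N+1)^{-p}$. The resulting operator is in particular monotone. With probability at least $1/2$ we have $|\hat x-x^*|\ge r_0:=R/(5e^2)$. Let $u$ be the point of the segment $[x^*,\hat x]$ at distance $r_0/2$ from $x^*$. Then $|u-x_0|\le2R$ and
$$
\<F(u),\hat x-u\>\ge\<F(u),u-x^*\>\ge\mu r_0^2/4\ge c_1\bt LR^2N^{-p}.
$$
By convexity and concavity the duality gap is at least as large. Theorems \ref{T1} and \ref{T2} are proved.

{\bf 3.3. Monotonicity with respect to the solution.} Lemma \ref{L1} uses the monotonicity inequality for all pairs of iterates, whereas the analysis of the extragradient method in \cite{V} needs only (\ref{quasi}). We show that this difference cannot be removed. We use the theorem of Benyamini and Sternfeld \cite{BS}: in every infinite dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

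\begin{Theorem}\label{Tq} There is an absolute constant $C_2$ with the following property. Let $H=\ell_2\times\ell_2$ and $C_2\ka^{-1/2}\le\al<1$. For every $N$ and every randomized method with $N$ calls there are an $L$-Lipschitz operator $F$ satisfying (\ref{quasi}) with $|x_0-x^*|=1$, and an $\al$-oracle, such that $|\hat x-x^*|\ge1/2$ with probability at least $1/2$.
\end{Theorem}
\begin{proof} Let $x_0=0$ and $L=1$. Let $\Phi$ be the above retraction in $\ell_2$, extended by the identity outside the ball, and let $\Lambda\ge1$ be its Lipschitz constant. Put $\Phi_r(y):=r\Phi(y/r)$ for $r>0$ and $\Phi_0(y):=y$. Each $\Phi_r$ is $\Lambda$-Lipschitz, and
$$
|\Phi_r(y)|\ge r,\qquad\<\Phi_r(y),y\>\ge|y|^2-2r^2 .
$$
Moreover, for $0\le r<r'$
$$
|\Phi_r(y)-\Phi_{r'}(y)|\le(\Lambda+1)(r'-r).
$$
Indeed, the left side vanishes if $|y|\ge r'$. Otherwise it is at most $\Lambda|y|(1-r/r')+r'-r$, the case $r=0$ following by a limit.

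Take $C_2:=16\sqrt\Lambda$, $a:=1/(8\Lambda)$ and $\tau:=(\mu/(2a))^{1/2}$. The assumption on $\al$ gives $\mu\le a$, so $\tau\le1$. For a unit vector $z^*$ put $x^*:=(0,z^*)$ and
$$
F(y,z):=\left(a\Phi_{r(z)}(y),\ 2\mu(z-z^*)\right),\qquad r(z):=\tau\min(|z-z^*|,1/2).
$$
Then $F(x^*)=0$, the Lipschitz constant of $F$ is at most $3a\Lambda+2\mu\le1$, and
$$
\<F(x),x-x^*\>\ge a|y|^2+(2\mu-2a\tau^2)|z-z^*|^2\ge\mu|x-x^*|^2 .
$$
Let the oracle answer exactly if $|z-z^*|<1/2$. Otherwise let it return
$$
A(x):=(a\Phi_{\tau/2}(y),\ 2\mu z).
$$
In the second case the error is $2\mu$ and $|F(x)|\ge a\tau/2$. The relative error is therefore at most $4\mu/(a\tau)=C_2\sqrt\mu\le\al$.

The map $A$ does not depend on $z^*$. Choose $z^*$ uniformly among $2(N+1)$ orthonormal vectors, and run the method with the answers $A(x)$. The open balls of radius $1/2$ around these vectors are disjoint. So the $z$-components of the $N$ queries and of the output meet at most $N+1$ of them. With probability at least $1/2$ they miss the ball around $z^*$. In that case this run is the true one and $|\hat x-x^*|\ge1/2$. Averaging over $z^*$ completes the proof.
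\end{proof}

\end{document}
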